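\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tw}{tw}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mass}[1]{\langle #1 \rangle}

\begin{document}

\title{An Exponential Lower Bound on Cube Formulations\\ of Combinatorial Products of Pentagons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaus reduced linear programs over grids, that is, over combinatorial products of simplices, to linear programs over cubes. His reduction represents every grid as an affine image of the flux polytope of a binary discounted Markov decision process (MDP) of linear size. We determine how far this representation extends to other products. We construct a combinatorial product of $n$ pentagons, given by $5n$ inequalities with at most two variables each, for which every such MDP has $2^{\Omega(n)}$ actions. The bound allows any number of actions per state, any transitions, any discount factor, and an error of $2^{-n}$. More generally, the iterated deformed products of a fixed polytope have representations of linear size if its type cone is simplicial, and they can require exponential size otherwise. For a fixed simple polytope $R$, all realizations of $R^n$ have representations of subexponential size if and only if $R$ is a grid. These are bounds on the size of extended formulations, not on running time.
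\end{abstract}

\section{Introduction}

Polytopes with the combinatorics of a product are a main source of difficult \emph{linear programs} (LPs). Klee and Minty~\cite{KM} defeated Dantzig's pivot rule with a cube. Amenta and Ziegler~\cite{AZ} recognized many later examples as \emph{deformed products}, whose factors include polygons as well as segments. Friedmann, Hansen, and Zwick~\cite{FHZ} used \emph{Markov decision processes} (MDPs), which lead to combinatorial products of simplices, or \emph{grids}. Klaus~\cite{Klaus} proved that simplices can be traded for segments: LPs over grids reduce to LPs over cubes, in strongly polynomial time if they are given in stochastic form. He took this as evidence that LPs over cubes are the key problem of linear programming. Related reductions to two choices were later given by Borzechowski \emph{et al.}~\cite{BFGSSW}. In this paper, we ask which other factors can be traded for segments.

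The question needs a notion of reduction. Running time alone is too permissive, since a strongly polynomial algorithm for general LPs has been announced (see the discussion in~\cite{AvS}). Klaus's reduction, however, has a geometric content. The new constraints do not depend on the objective, the new objective is linear in the old one, and solutions are recovered by an affine map. It is thus an \emph{extended formulation} of linear size by a possibly degenerate cube. We prove that this already fails for pentagons. Some combinatorial product of $n$ pentagons requires size $2^{\Omega(n)}$, even if grids are allowed in place of cubes and an error of $2^{-n}$ is tolerated. The same holds for every fixed simple polytope that is not itself a grid. Listing all vertices gives size $2^{O(n)}$, so the order of the exponent is optimal. Among the powers of a simple polytope, Klaus's theorem therefore covers every combinatorial type for which such a theorem is true.

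The deciding invariant is McMullen's \emph{type cone}~\cite{McM}, the cone of weak Minkowski summands of a polytope. Castillo \emph{et al.}~\cite{CDGRY} showed that grids have simplicial type cones. We show that deformed products of copies of a fixed polytope have formulations of linear size whenever its type cone is simplicial, and that every other type cone gives rise to an exponential lower bound.

Lower bounds for general extended formulations~\cite{FMPTW} and for simple extensions~\cite{KW} cannot give these results, because a product of $n$ pentagons is simple and has only $5n$ facets. The closest earlier work that we know is by Hertrich and Stargalla~\cite{HS}. Extending results of Jerrum and Snir~\cite{JS}, they proved that circuits with maximum, sum, and positive scaling gates need size $2^{\Omega(n)}$ to optimize exactly over the Birkhoff and arborescence polytopes. These polytopes have dimension $\Theta(n^2)$ and are far from simple. Their circuits correspond to acyclic MDPs, and their proof decomposes a circuit gate by gate. Our bound allows cycles and a small error, applies to simple polytopes, and is exponential in the number of facets. As in those proofs, we use that an unbalanced intermediate object is compatible with few vertices. The decomposition is replaced by a conservation law for a median.

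Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:simplicial} treats simplicial type cones, and Section~\ref{sec:rigid} extracts a gadget from every other type cone. In Section~\ref{sec:flows}, a small formulation is turned into a family of flows on a small point set. Section~\ref{sec:graph} places the gadget on the edges of a graph and shows that such flows cannot exist if the graph is well connected. The main results are Theorems~\ref{thm:powers} and~\ref{thm:pentagons} in Section~\ref{sec:pentagons} and Theorem~\ref{thm:char} in Section~\ref{sec:char}.

\section{Preliminaries} \label{sec:prelim}

We write $[m]:=\{1,\dots,m\}$. The $j$th unit vector is $\mathbf{e}_j$, and $\mathbf{1}_I$ is the characteristic vector of a set $I$. The \emph{distance} between two polytopes is their Euclidean Hausdorff distance.

\subsubsection*{Block K-matrices and MDPs}

A square matrix is a \emph{K-matrix} if it has positive principal minors and no positive entry off the diagonal. Its inverse is then nonnegative. Let the rows of $M \in \R^{N \times s}$ be partitioned into $s$ nonempty blocks. A \emph{representative submatrix} takes its $j$th row from block $j$, for each $j \in [s]$. If all representative submatrices are K-matrices, then $M$ is a \emph{block K-matrix}. For such $M$ and $p \geq \mathbf{0}$, the \emph{flux polytope} is
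$$F(M,p):=\{u \in \R^N : \, M^Tu=p,\ u \geq \mathbf{0}\}.$$

Positive scalings of rows and columns bring $M$ into \emph{stochastic form}~\cite[Lemma~3.7]{Klaus}. This means that a row $a$ in block $j$ equals $\mathbf{e}_j^T-\gamma S_a$, where $\gamma \in [0,1)$ and $S_a$ is a probability vector. The blocks are then the states of a discounted MDP, the rows are its actions, and $p$ is the initial mass. The flux polytope consists of the expected discounted action frequencies of all policies. It is a grid if $p>\mathbf{0}$.

\subsubsection*{Grid and cube formulations}

\begin{defn}
A \emph{grid formulation} of a polytope $P$ consists of a block K-matrix $M$, a vector $p \geq \mathbf{0}$, and an affine map $\pi$ with $\pi(F(M,p))=P$. Its \emph{size} is the number of rows of $M$. It is a \emph{cube formulation} if every block has two rows.
\end{defn}

Equivalently, there are a matrix $L$ and a vector $x_0$ such that, for every objective $c$, the optimum of $c$ over $P$ is $c^Tx_0$ plus the optimum of $Lc$ over $F(M,p)$. All data may be arbitrary real numbers.

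Allowing zeros in $p$ only strengthens a lower bound. It is also necessary, since not even a triangle is an affine image of a combinatorial cube. The preimages of its edges would be pairwise intersecting faces without a common point, and a cube has no such faces.

\begin{prop}[\cite{Klaus}] \label{prop:klaus}
A grid with $N$ facets has a grid formulation of size $N$. A polytope with a grid formulation of size $N$ has a cube formulation of size at most $2N$.
\end{prop}

The first statement is the rewriting of the constraints in~\cite[Theorems~3.14, 3.15, and~5.4]{Klaus}. The second is the splitting step of~\cite[Section~8]{Klaus}, with initial mass zero at each auxiliary state. Each step adds one variable, which equals a sum of old variables. A row that forms a block by itself is duplicated.

Dynamic programs also give grid formulations~\cite{MRC}. Suppose that the support function of $P$ is computed from linear forms by a circuit with $t$ gates, each a binary maximum, a binary sum, or a positive scaling. Introduce a state for each gate and each input form, with two actions for a maximum and one otherwise. The representative submatrices are triangular with unit diagonal. With initial mass one at the output, this is a grid formulation of size $O(t)$.

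\subsubsection*{Type cones and deformed products}

Let $R$ be a polytope of positive dimension with $m$ facets and $\nu$ vertices. We use the slacks of the facets as coordinates. Thus $R=R(b)$, where
$$R(z):=\{y \in \R^m : \, Ay=z,\ y \geq \mathbf{0}\}$$
and $A \in \R^{k \times m}$ has rank $k$. For each vertex $v$ of $R$, fix a column basis $B(v) \supseteq \supp v$. Let $v(z)$ be the solution of $Ay=z$ that is supported in $B(v)$. It is linear in $z$, and $v(b)=v$. The \emph{type cone} of $R$ is the pointed polyhedral cone
$$T:=\{z \in \R^k : \, v(z) \geq \mathbf{0} \text{ and } \supp v(z) \subseteq \supp v \text{ for all vertices } v\}.$$
It is \emph{simplicial} if its extreme rays are linearly independent. Let $T^\circ$ be the set of $z \in T$ with $\supp v(z)=\supp v$ for all $v$. Then $z+\epsilon b \in T^\circ$ for $z \in T$ and $\epsilon>0$.

For a polytope $P$ and an affine map $z: P \to T$, let
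$$P \ltimes_z R:=\{(x,y) : \, x \in P,\ y \in R(z(x))\}.$$
If $z$ takes its values in $T^\circ$, we call this a \emph{deformed product}, slightly extending the notion of~\cite{AZ}. An \emph{$n$th deformed power} of $R$ is obtained from a point by $n$ successive deformed products with $R$. We recall two standard facts.

\begin{lem} \label{lem:type}
{\rm(i)} For $z,z' \in T$, we have $R(z)=\conv\{v(z) : v \text{ a vertex of } R\}$ and $R(z+z')=R(z)+R(z')$.

{\rm(ii)} The polytope $P \ltimes_z R$ is the convex hull of the points $(x,v(z(x)))$, where $x$ and $v$ are vertices of $P$ and $R$. A deformed product is combinatorially equivalent to $P \times R$.
\end{lem}

\begin{proof}
(i). Let $v$ maximize $c$ over $R$. An optimal dual solution is tight on $\supp v$, so it also certifies that $v(z)$ maximizes $c$ over $R(z)$. The optimum is therefore $c^Tv(z)$ for all $z \in T$. Both claims follow.

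(ii). The first claim follows from (i), because $(x,v(z(x)))$ is affine in $x$. In a deformed product, the listed points are distinct vertices. Each is tight at the same inequalities as the vertex $(x,v)$ of $P \times R$.
\end{proof}

\section{A formulation of linear size for simplicial type cones} \label{sec:simplicial}

We begin with the factors to which the reduction does extend.

\begin{prop} \label{prop:upper}
If $T$ is simplicial, then every $n$th deformed power of $R$ has a cube formulation of size at most $2k\nu n$.
\end{prop}

\begin{proof}
A first deformed power has a grid formulation with a single block of $\nu$ rows. By Proposition~\ref{prop:klaus}, it suffices to extend a grid formulation $(M,p,\pi)$ of $P$ to one of $P \ltimes_z R$ by adding at most $k\nu$ rows.

Let $t_l$ be the at most $k$ generators of $T$, and write $z(x)=\sum_l g_l(x)t_l$. Since $T$ is simplicial, each $g_l$ is affine and nonnegative on $P$. By LP duality, we have $g_l(\pi(u))=p'_l+\rho_l^Tu$ on $F(M,p)$ for some $p'_l \geq 0$ and $\rho_l \geq \mathbf{0}$. For each $l$, add variables $u'_{lv} \geq 0$, indexed by the vertices of $R$, and the equation
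$$\sum_v u'_{lv}-\rho_l^Tu=p'_l.$$
Every new representative submatrix is block triangular and has no positive entry off the diagonal. Its diagonal blocks are a K-matrix and an identity matrix, so it is a K-matrix. Map $(u,u')$ to $(\pi(u),\sum_{l,v}u'_{lv}\,v(t_l))$. For fixed $u$, the second component ranges over $\sum_l g_l(\pi(u))R(t_l)$, which is $R(z(\pi(u)))$ by Lemma~\ref{lem:type}.
\end{proof}

\section{Rigid squares in nonsimplicial type cones} \label{sec:rigid}

A \emph{square} in $T$ is an affine map
$$z:[0,1]^2 \to T, \qquad z(\xi)=z_0+\xi_1z_1+\xi_2z_2.$$
Membership in $T$ only has to be checked at the four corners. The squares thus form a pointed polyhedral cone.

\begin{defn}
A square is \emph{rigid} if it spans an extreme ray of this cone and $z_1,z_2 \neq \mathbf{0}$.
\end{defn}

The next lemma is a form of the classical fact that only simplicial cones have the Riesz decomposition property. Squares play a similar role in the work of Aubrun \emph{et al.}~\cite{ALPP} on tensor products of cones.

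\begin{lem} \label{lem:rigid}
If $T$ is not simplicial, then it contains a rigid square.
\end{lem}

\begin{proof}
Suppose that there is none. Decomposing into extreme rays, we can write every square as $f(\xi_1)+g(\xi_2)$ with affine maps $f,g:[0,1] \to T$.

Let $s$ span an extreme ray of $T$. Say that $t$ \emph{dominates} $s$ if $t-\theta s \in T$ for some $\theta>0$. Suppose that $t,t' \in T$ and that $t+t'-\theta s \in T$ with $\theta>0$. Then there is a square with
$$z(0,0)=\theta s, \quad z(1,0)=t, \quad z(0,1)=t', \quad z(1,1)=t+t'-\theta s.$$
As $f(0)+g(0)=\theta s$, one of $f(0)$ and $g(0)$ is a positive multiple of $s$. Since $t=f(1)+g(0)$ and $t'=f(0)+g(1)$, one of $t$ and $t'$ dominates $s$. By induction, if a sum of elements of $T$ dominates $s$, then so does one of its terms.

The extreme generators of $T$ are linearly dependent, and $T$ is pointed. Hence two disjoint nonempty sets of them have equal positive combinations. It follows that one extreme generator dominates another, which is impossible.
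\end{proof}

Fix a rigid square $z$. For each corner $\xi \in \{0,1\}^2$, vertex $v$ of $R$, and index $l \in [m]$ with $v(z(\xi))_l=0$, define the linear form
$$\kappa_{\xi,v,l}(\lambda_1,\lambda_2,\zeta):=v(\zeta+\lambda_1\xi_1z_1+\lambda_2\xi_2z_2)_l$$
on $\R \times \R \times \R^k$. We call these forms \emph{tests}. They detect whether the two sides of the square have been scaled differently.

\begin{lem} \label{lem:tests}
There is a constant $\alpha>0$ such that $|\lambda_1-\lambda_2| \leq \alpha \max_\kappa |\kappa(\lambda_1,\lambda_2,\zeta)|$ for all $(\lambda_1,\lambda_2,\zeta)$, where $\kappa$ ranges over the tests.
\end{lem}

\begin{proof}
Suppose that all tests vanish at $(\lambda_1,\lambda_2,\zeta)$, and let $z'(\xi):=\zeta+\lambda_1\xi_1z_1+\lambda_2\xi_2z_2$. For every corner $\xi$ and vertex $v$, the vector $v(z'(\xi))$ is zero wherever $v(z(\xi))$ is. Hence $z \pm \theta z'$ are squares for small $\theta>0$. By extremality, $z'$ is a multiple of $z$. Since $z_1,z_2 \neq \mathbf{0}$, we get $\lambda_1=\lambda_2$. The form $\lambda_1-\lambda_2$ thus vanishes on the common kernel of the tests, and so it is a linear combination of them.
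\end{proof}

\section{From grid formulations to flows on few points} \label{sec:flows}

In this section, $D$ is any matrix with columns $D_1,\dots,D_\mu$, where $\mu \geq 2$, such that $Dw=\mathbf{0}$ and $w \geq \mathbf{0}$ imply $w=\mathbf{0}$. By Gordan's theorem, some linear form $\wt$ is positive on every column. Let $\mathcal{C}$ be the cone generated by the columns. For nonzero $r \in \mathcal{C}$, let $\hat r:=r/\wt(r)$. Let $\mass{r}$ be the function that takes the value $\wt(r)$ at $\hat r$ and is zero elsewhere, and let $\mass{\mathbf{0}}:=0$. Then $\mass{\theta r}=\theta\mass{r}$ for $\theta \geq 0$.

A \emph{flow} on a finite point set $X$ is a function $f: X \times X \to \R_{\geq 0}$. Its \emph{net outflow} at $r$ is $\sum_{r'}(f(r,r')-f(r',r))$.

\begin{defn}
Let $r,r',r'' \in X$ satisfy $r=\theta r'+(1-\theta)r''$ with $\theta \in [0,1]$. The flow that sends $\theta$ from $r$ to $r'$ and $1-\theta$ from $r$ to $r''$ is a \emph{split}. A \emph{split flow} is a nonnegative combination of splits.
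\end{defn}

The point of the following lemma is that one small set $X$ serves all points of $P$.

\begin{lem} \label{lem:flow}
Let $\beta \neq \mathbf{0}$, and let $P \subseteq \{w \geq \mathbf{0} : Dw=\beta\}$ have a grid formulation of size $N$. There is a set $X$ of at most $(N+\mu)^2$ points, containing $\hat\beta$ and all $\hat D_l$, such that for every $w \in P$ some split flow on $X$ has net outflow
\begin{equation} \label{eq:outflow}
\mass{\beta}-\sum_{l=1}^\mu w_l\mass{D_l}.
\end{equation}
\end{lem}

\begin{proof}
Let $(M,p,\pi)$ be the formulation, in stochastic form. Consider the states that cannot be reached from $\supp p$ along positive entries of $\gamma S$. Adding up their equations shows that their actions have flux zero throughout $F(M,p)$. Delete these states. The policy that picks actions uniformly at random now has strictly positive flux. Hence the affine hull of $F(M,p)$ is $\{u : M^Tu=p\}$.

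Every coordinate of $\pi$ is nonnegative on $F(M,p)$. By LP duality, we may assume that $\pi(u)=\rho_0+\sum_a u_a\rho_a$ with nonnegative vectors $\rho_0,\rho_a \in \R^\mu$. The map $D\pi$ is constant on the affine hull, so its linear part factors through $M^T$. That is, there are vectors $\beta_j$, one for each state, such that
$$D\rho_a=\sum_j M_{aj}\beta_j \quad \text{for all actions } a, \qquad \beta=D\rho_0+\sum_j p_j\beta_j.$$
A representative submatrix has a nonnegative inverse, so every $\beta_j$ lies in $\mathcal{C}$. Let $j(a)$ be the state of action $a$. We obtain at most $N+1$ equations
\begin{equation} \label{eq:sums}
\beta=\sum_l \rho_{0l}D_l+\sum_j p_j\beta_j, \qquad \beta_{j(a)}=\sum_l \rho_{al}D_l+\sum_j \gamma S_{aj}\beta_j.
\end{equation}
Each right-hand side has at most $N+\mu$ terms, all in $\mathcal{C}$. Fix an order of the terms. Let $X$ consist of the points $\hat r$, where $r$ is a column, a nonzero $\beta_j$, or a nonzero partial sum of a right-hand side. Then $|X| \leq (N+2)(N+\mu) \leq (N+\mu)^2$.

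For nonzero $r',r'' \in \mathcal{C}$, the function $\mass{r'+r''}-\mass{r'}-\mass{r''}$ is the net outflow of a multiple of a split. Applying this along the partial sums in~\eqref{eq:sums} gives split flows $f_0$ and $f_a$ on $X$ with net outflows
$$\mass{\beta}-\sum_l \rho_{0l}\mass{D_l}-\sum_j p_j\mass{\beta_j} \quad \text{and} \quad \sum_j M_{aj}\mass{\beta_j}-\sum_l \rho_{al}\mass{D_l}.$$
Given $w=\pi(u)$ with $u \in F(M,p)$, take $f_0+\sum_a u_af_a$. The terms $\mass{\beta_j}$ cancel because $M^Tu=p$.
\end{proof}

A split flow behaves like a martingale. If a linear form is nearly zero where the flow ends, then it hardly varies along the way. The proof is a discrete version of the estimate of local time through Tanaka's formula.

\begin{lem} \label{lem:variation}
Let $w \geq \mathbf{0}$ satisfy $Dw=\beta \neq \mathbf{0}$, and let $f$ be a split flow on $X$ with net outflow~\eqref{eq:outflow}. For every linear form $\kappa$,
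$$\sum_{r,r' \in X} f(r,r')\,|\kappa(r'-r)| \leq 2|X|\sum_l w_l|\kappa(D_l)|.$$
\end{lem}

\begin{proof}
Fix $r_0 \in X$, and let $\Psi(r):=|\kappa(r-r_0)|$. Since $\sum_l w_l\wt(D_l)=\wt(\beta)$, we have
\begin{align*}
\sum_{r,r'} f(r,r')\bigl(\Psi(r')-\Psi(r)\bigr) & =\sum_l w_l\wt(D_l)\bigl(\Psi(\hat D_l)-\Psi(\hat\beta)\bigr) \\
& \leq \sum_l w_l|\kappa(D_l)|+|\kappa(\beta)| \ \leq\ 2\sum_l w_l|\kappa(D_l)|.
\end{align*}
On the left, the terms with any fixed $r$ have a nonnegative sum, because $\Psi$ is convex and $f$ is a split flow. The terms with $r=r_0$ add up to $\sum_{r'}f(r_0,r')|\kappa(r'-r_0)|$. Drop the other terms, and then sum over $r_0$.
\end{proof}

\section{A lower bound for deformed products along a graph} \label{sec:graph}

Fix a polytope $R$ and a rigid square $z$ in its type cone. Let $G=(V,E)$ be a simple graph with arbitrarily oriented edges. For $\epsilon \geq 0$, let $Q_G(\epsilon)$ be the set of nonnegative solutions $w=(x,\bar x,(y^e)_{e \in E})$ of
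\begin{equation} \label{eq:Q}
\begin{aligned}
x_i+\bar x_i & =1 && \forall\, i \in V, \\
Ay^e-x_iz_1-x_jz_2 & =z_0+\epsilon b && \forall\, e=(i,j) \in E.
\end{aligned}
\end{equation}
There are $\mu:=2|V|+m|E|$ variables. By Lemma~\ref{lem:type}, the polytope $Q_G(\epsilon)$ is the convex hull of the points
\begin{equation} \label{eq:points}
x=\xi, \qquad \bar x=\mathbf{1}-\xi, \qquad y^e=v_e(z(\xi_i,\xi_j))+\epsilon v_e,
\end{equation}
where $\xi \in \{0,1\}^V$ and each $v_e$ is a vertex of $R$. Its distance from $Q_G(0)$ is thus $O(\epsilon\sqrt{\mu})$.

Let $D$ be the matrix of~\eqref{eq:Q}. It satisfies the assumption of Section~\ref{sec:flows} because $R$ is bounded. A right-hand side $r$ of this system has a scalar component $\lambda_i(r)$ for each $i \in V$ and a vector component $\zeta_e(r)$ for each $e \in E$. A \emph{test on the edge} $e=(i,j)$ is a test applied to $(\lambda_i(r),\lambda_j(r),\zeta_e(r))$.

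Call $W \subseteq V$ \emph{linked} if any two disjoint subsets of $W$ of the same size $h$ are joined by $h$ vertex-disjoint paths. The orientation is ignored here.

\begin{thm} \label{thm:graph}
There is a constant $c>0$, depending only on $R$ and the square, with the following property. Let $G$ have a linked set of size $q \geq 3$, and let $P \subseteq \R^\mu$ be a polytope within distance $\delta$ of $Q_G(0)$. Then the size $N$ of every grid formulation of $P$ satisfies
$$(N+\mu)^4 \geq \min\left\{2^{cq},\ \frac{c}{\mu^2\delta}\right\}.$$
For $\delta=0$, the second term is omitted.
\end{thm}

\begin{proof}
Project $P$ orthogonally onto the affine space defined by~\eqref{eq:Q} with $\epsilon=0$. This does not increase its distance from $Q_G(0)$. Then translate it by $\delta\mathbf{1}$. Both maps can be absorbed into $\pi$. Now $P \subseteq \{w \geq \mathbf{0} : Dw=\beta\}$ for a vector $\beta$ with $\lambda_i(\beta)=1+2\delta$ for all $i$. Moreover, for every $w^* \in Q_G(0)$ there is a $w \in P$ with
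\begin{equation} \label{eq:near}
w_l \leq 2\delta \quad \text{whenever } w^*_l=0.
\end{equation}

Let $X$ be the set from Lemma~\ref{lem:flow}, and let $W$ be the linked set. Put $h:=\lceil q/6 \rceil$ and $\eta:=1/(4\nu)$. If $|X|^2(1-\eta)^h \geq 1$, then $(N+\mu)^4 \geq 2^{cq}$ for a suitable $c$, and we are done. Assume therefore that $|X|^2(1-\eta)^h<1$.

\medskip
\emph{Step 1: choosing a point of $Q_G(0)$.} Choose all $\xi_i \in \{0,1\}$ and all vertices $v_e$ independently and uniformly. A test on $e=(i,j)$ is \emph{active} if its corner is $(\xi_i,\xi_j)$ and its vertex is $v_e$. This has probability $\eta$. At most $m|E| \leq \mu$ tests are active. They define a seminorm
$$\|r\|:=\sum_{\kappa \text{ active}}|\kappa(r)|.$$
Let $\sigma(r)$ be the $h$th largest minus the $h$th smallest of the numbers $\lambda_i(r)$, $i \in W$. We claim that, for some outcome,
\begin{equation} \label{eq:spread}
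\sigma(r'-r) \leq \alpha\mu\,\|r'-r\| \qquad \forall\, r,r' \in X.
\end{equation}

Fix a difference $d=r'-r$. Since $2h \leq q$, we can take disjoint sets of $h$ elements of $W$ with the largest and the smallest values $\lambda_i(d)$. Join them by $h$ disjoint paths. Each path has an edge $(i,j)$ with $|\lambda_i(d)-\lambda_j(d)| \geq \sigma(d)/\mu$. By Lemma~\ref{lem:tests}, some test $\kappa$ on this edge has $|\kappa(d)| \geq \sigma(d)/(\alpha\mu)$. The $h$ edges have no common endpoints, so these $h$ tests are active independently. Hence~\eqref{eq:spread} fails for $d$ with probability at most $(1-\eta)^h$. The union bound proves the claim.

Fix such an outcome. Let $w^*$ be the point~\eqref{eq:points} for $\epsilon=0$, and choose $w \in P$ with~\eqref{eq:near}. Let $f$ be the split flow that Lemma~\ref{lem:flow} provides for $w$. Its \emph{length} is
$$\Lambda:=\sum_{r,r' \in X} f(r,r')\,\|r'-r\|.$$

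\medskip
\emph{Step 2: an upper bound on the length.} Let $\kappa$ be an active test on $e=(i,j)$, with index $l$. As a linear form in the variables of~\eqref{eq:Q}, the composition of $\kappa$ with $D$ is
$$v_e\Bigl(Ay^e+\bigl(\xi_i\bar x_i-(1-\xi_i)x_i\bigr)z_1+\bigl(\xi_j\bar x_j-(1-\xi_j)x_j\bigr)z_2\Bigr)_l.$$
No variable that is positive at $w^*$ occurs in this form. For the variables $x$ and $\bar x$, this can be read off. If $y^e_{l'}$ is positive at $w^*$, then $l' \in B(v_e)$ and $l' \neq l$, so its coefficient is $v_e(A\mathbf{e}_{l'})_l=(\mathbf{e}_{l'})_l=0$. The form has at most $m+4$ nonzero coefficients, and these are bounded in terms of $R$ and the square. By~\eqref{eq:near}, we get $\sum_{t} w_t|\kappa(D_t)| \leq C\delta$ for a constant $C$. Lemma~\ref{lem:variation}, summed over the active tests, gives
\begin{equation} \label{eq:short}
\Lambda \leq 2C\mu|X|\delta.
\end{equation}

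\medskip
\emph{Step 3: the median is almost additive.} Let $\med(r)$ be the median of the numbers $\lambda_i(r)$, $i \in W$. For even $q$, take the mean of the two middle values. Then $\med(\theta r)=\theta\med(r)$ for all real $\theta$. The inequality $|\lambda_i(r)-\med(r)| \leq \sigma(r)$ fails for at most $2(h-1)$ elements $i \in W$. Since $6(h-1)<q$, for any three vectors there is an $i$ at which it holds for all three. As $\lambda_i$ is linear, \eqref{eq:spread} yields
$$|\med(r''-r)-\med(r'-r)-\med(r''-r')| \leq 2\alpha\mu\bigl(\|r'-r\|+\|r''-r'\|\bigr)$$
for all $r,r',r'' \in X$. Let $r_0,\dots,r_t$ be a sequence in $X$ with $t \leq |X|$. Summing the inequality over the triples $(r_0,r_{s-1},r_s)$ gives
\begin{equation} \label{eq:walk}
\Bigl|\med(r_t-r_0)-\sum_{s=1}^t\med(r_s-r_{s-1})\Bigr| \leq 2\alpha\mu|X|\sum_{s=1}^t\|r_s-r_{s-1}\|.
\end{equation}

\medskip
\emph{Step 4: a lower bound on the length.} In a split, we have $\theta(r'-r)=-(1-\theta)(r''-r)$, and thus $\theta\med(r'-r)+(1-\theta)\med(r''-r)=0$. It follows that
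\begin{equation} \label{eq:conserve}
\sum_{r,r'}f(r,r')\med(r'-r)=0.
\end{equation}
A column $D_l$ has at most one nonzero component $\lambda_i$. Since $q \geq 3$, we have $\hat D_l \neq \hat\beta$ and
$$\med(\hat D_l-\hat\beta)=-\frac{1+2\delta}{\wt(\beta)}.$$
By~\eqref{eq:outflow}, the flow $f$ decomposes into simple cycles and simple paths from $\hat\beta$ to points $\hat D_l$, and the paths have total weight $\wt(\beta)$. Apply~\eqref{eq:walk} to each cycle and path, and take the weighted sum. The terms $\med(r_t-r_0)$ add up to $-(1+2\delta)$. The other median terms add up to zero by~\eqref{eq:conserve}. Together with~\eqref{eq:short}, this gives
$$1 \leq 2\alpha\mu|X|\Lambda \leq 4\alpha C\mu^2|X|^2\delta.$$
Hence $\delta>0$ and $(N+\mu)^4 \geq |X|^2 \geq 1/(4\alpha C\mu^2\delta)$.
\end{proof}

For small $\epsilon$, the theorem determines the optimal size for every graph, up to a constant factor in the exponent. Let $\tw(G)$ denote the treewidth.

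\begin{cor} \label{cor:tw}
Let $|V| \geq 2$ and $0 \leq \epsilon \leq 2^{-|V|}$. The least size $N$ of a grid formulation of $Q_G(\epsilon)$ satisfies $\log N=\Theta(\tw(G)+\log|V|)$.
\end{cor}

\begin{proof}
We have $N \geq \dim Q_G(\epsilon) \geq |V|$, and therefore $\mu=O(N^2)$. Every graph has a linked set of size $\Omega(\tw(G))$; see~\cite{Reed,HW}. Theorem~\ref{thm:graph} now gives $N^{O(1)} \geq 2^{\Omega(\tw(G))}$.

Conversely, by~\eqref{eq:points}, the support function of $Q_G(\epsilon)$ is a maximum over $\xi \in \{0,1\}^V$ of a sum with one term for each vertex and each edge. A term depends only on the incident $\xi_i$ and is a maximum of at most $\nu$ linear forms. Dynamic programming over a tree decomposition computes this function with $O(2^{\tw(G)}\mu)$ maximum and sum gates.
\end{proof}

\section{An exponential lower bound for products of pentagons} \label{sec:pentagons}

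We need sparse graphs with large linked sets. A \emph{superconcentrator} is an acyclic digraph with $q$ input sources and $q$ output sinks in which any $h$ inputs and any $h$ outputs are joined by $h$ vertex-disjoint paths. Gabber and Galil~\cite{GG} gave explicit ones with $O(q)$ vertices and edges. Identify the $i$th input with the $i$th output, for each $i$, and remove loops and repeated edges. The $q$ identified vertices form a linked set. After adding isolated vertices, we obtain for every sufficiently large $n$ a graph $G_n$ with $|V|+|E|=n$ and a linked set of size $\Omega(n)$.

\begin{thm} \label{thm:powers}
Fix a polytope $R$ of positive dimension.

{\rm(i)} If its type cone is simplicial, then every $n$th deformed power of $R$ has a cube formulation of size $O(n)$.

{\rm(ii)} Otherwise, there are $n$th deformed powers $P_n$ of $R$ such that every grid formulation of any polytope within distance $2^{-n}$ of $P_n$ has size $2^{\Omega(n)}$.
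\end{thm}

\begin{proof}
Part (i) is Proposition~\ref{prop:upper}. For (ii), take a rigid square $z$ from Lemma~\ref{lem:rigid}, an affine map $g$ from $R$ onto $[0,1]$, and $\epsilon:=2^{-n}$. With $G_n=(V,E)$, let $P_n$ be defined by
$$y^i \in R \quad \forall\, i \in V, \qquad y^e \in R\bigl(z(g(y^i),g(y^j))+\epsilon b\bigr) \quad \forall\, e=(i,j) \in E.$$
This is an $n$th deformed power of $R$. Setting $x_i:=g(y^i)$ and $\bar x_i:=1-x_i$ maps it onto $Q_{G_n}(\epsilon)$. The same affine map sends a polytope within distance $2^{-n}$ of $P_n$ to one within distance $n^{O(1)}2^{-n}$ of $Q_{G_n}(0)$. Apply Theorem~\ref{thm:graph} with $\mu=O(n)$ and $q=\Omega(n)$.
\end{proof}

For pentagons, the example can be written down directly. Let $\epsilon:=2^{-n}$. Give each vertex and each edge of $G_n$ two coordinates $x$ and $t$, and define $H_n \subseteq \R^{2n}$ by
\begin{equation} \label{eq:H}
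\begin{aligned}
& 0 \leq x_i \leq 1, \quad 0 \leq t_i \leq 1, \quad x_i+t_i \leq \tfrac32 && \forall\, i \in V, \\
& -x_i-\epsilon \leq x_e \leq x_j+\epsilon, \quad t_e \geq 0, \quad t_e \pm x_e \leq 1+2\epsilon && \forall\, e=(i,j) \in E.
\end{aligned}
\end{equation}
These are $5n$ inequalities. Each has at most two variables, with coefficients $\pm1$, and a constant term of $O(n)$ bits.

\begin{thm} \label{thm:pentagons}
The polytope $H_n$ is combinatorially equivalent to a product of $n$ pentagons. Every grid formulation of any polytope within distance $2^{-n}$ of $H_n$ has size $2^{\Omega(n)}$.
\end{thm}

\begin{proof}
Let
$$A:=\begin{bmatrix} 1&0&0&-1&1 \\ 0&1&0&1&-1 \\ 0&0&1&1&1 \end{bmatrix}, \qquad b:=\begin{bmatrix}1\\1\\2\end{bmatrix}.$$
For $\zeta \in \R^3$, the substitution
\begin{equation} \label{eq:slack}
y=\bigl(\zeta_1+x,\ \zeta_2-x,\ t,\ \tfrac12(\zeta_3+x-t),\ \tfrac12(\zeta_3-x-t)\bigr)
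\end{equation}
identifies $R(\zeta)$ with $\{(x,t) : -\zeta_1 \leq x \leq \zeta_2,\ 0 \leq t \leq \zeta_3-|x|\}$. The polytope $R=R(b)$ is a pentagon in the shape of a house. In these coordinates, the five points $v(\zeta)$ are
$$(-\zeta_1,0), \quad (-\zeta_1,\zeta_3-\zeta_1), \quad (0,\zeta_3), \quad (\zeta_2,\zeta_3-\zeta_2), \quad (\zeta_2,0).$$
Hence $T=\{\zeta : 0 \leq \zeta_1 \leq \zeta_3,\ 0 \leq \zeta_2 \leq \zeta_3\}$.

The square $z(\xi):=(\xi_1,\xi_2,1)$ sends the four corners to the four extreme rays of $T$. If $z=z'+z''$ for squares $z'$ and $z''$, then $z'(\xi)=\theta_\xi z(\xi)$ at each corner. The identity $z'(0,0)+z'(1,1)=z'(1,0)+z'(0,1)$ forces the four factors $\theta_\xi$ to be equal. Thus $z$ is rigid.

The first line of~\eqref{eq:H} describes a Cartesian product of pentagons. The second line attaches the fiber $R(z(x_i,x_j)+\epsilon b)$ for each edge. Lemma~\ref{lem:type} gives the combinatorial type. Dropping the $t_i$, adding $\bar x_i:=1-x_i$, and applying~\eqref{eq:slack} on each edge maps $H_n$ onto $Q_{G_n}(\epsilon)$. This affine map stretches distances by a factor $O(n)$, so Theorem~\ref{thm:graph} applies as before.
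\end{proof}

The shape of the pentagon matters. The type cone of the square with one corner cut off is simplicial, with two segments and a triangle as generators. All its deformed powers therefore have cube formulations of linear size.

LPs over $H_n$ are not hard to solve. The best vertex of each house depends only on the objective, and substituting it leaves independent LPs over pentagons. This takes $O(n)$ arithmetic operations. The theorem says that no MDP of subexponential size can do the same through rewards that are linear in the objective. By Section~\ref{sec:prelim}, neither can a circuit of subexponential size with maximum, sum, and positive scaling gates. We do not know whether the exponential bound survives when $\epsilon$, or the permitted error, is only polynomially small. For such parameters, Theorem~\ref{thm:graph} gives at best a polynomial bound.

\section{A characterization of grids in terms of cube formulations} \label{sec:char}

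Proposition~\ref{prop:klaus} applies to all realizations of a combinatorial type. To see which types admit such a statement, we need an auxiliary lemma that selects a realization to which Theorem~\ref{thm:powers}(ii) applies.

\begin{lem} \label{lem:realization}
A simple polytope $R$ that is not a grid is combinatorially equivalent to a polytope whose type cone is not simplicial.
\end{lem}

\begin{proof}
After row operations, we have $b=\mathbf{e}_k$. The first $k-1$ equations, together with $y \geq \mathbf{0}$, then define the cone over $R$. Let $U$ be the convex set of vectors $a \in \R^m$ with $a^Ty>0$ on $R$. For $a \in U$, let $A_a$ be $A$ with its last row replaced by $a^T$. The polytope $R_a:=\{y \geq \mathbf{0} : A_ay=b\}$ is another cross-section of the same cone. It has the same combinatorial type and the same vertex supports as $R$. We call these supports \emph{bases}; they have $k$ elements because $R$ is simple. The type cone $T_a$ of $R_a$ has $b$ in its interior. Its dual cone $T_a^*$ is generated by the rows of the matrices $(A_a)_B^{-1}$, where $B$ ranges over the bases.

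Suppose that every $T_a$ is simplicial. We show that $R$ is a grid. Call a subset of $[m]$ \emph{blocking} if it meets every basis. For nonzero $f \in T_a^*$, let $I(f):=\{l : (f^TA_a)_l>0\}$. This set is blocking because $f^Tb>0$.

First, let $f$ be an extreme generator of $T_a^*$, and let $g \in T_a^*$ be nonzero. We claim that
\begin{equation} \label{eq:claim}
I(g) \subseteq I(f) \quad \Longrightarrow \quad g \text{ is a positive multiple of } f.
\end{equation}
The vector $f^T$ is a positive multiple of a row of some $(A_a)_B^{-1}$, so $f^TA_a$ is nonnegative on $B$. For large $\theta$, the vector $(\theta f-g)^TA_a$ is then nonnegative on $B$ as well. Since $T_a$ lies in the cone of the columns in $B$, we get $\theta f-g \in T_a^*$. Extremality of $f$ proves~\eqref{eq:claim}.

Next, $I(f)$ is a minimal blocking set. Indeed, let $J \subseteq I(f)$ be blocking. Let $v$ be an optimal vertex and $g$ an optimal dual solution for $\min\{\mathbf{1}_J^Ty : y \in R_a\}$. Then $g^Tb>0$ and $g^TA_a \leq \mathbf{1}_J^T$. By complementary slackness, $g^Tz=\mathbf{1}_J^Tv(z) \geq 0$ on $T_a$. Now~\eqref{eq:claim} gives $I(f)=I(g) \subseteq J$.

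The $k$ vertices of the simplex $\{f \in T_a^* : f^Tb=1\}$ thus yield $k$ minimal blocking sets, which are distinct by~\eqref{eq:claim}. This simplex is the convex hull of finitely many points that depend continuously on $a$. For $a'$ close to $a$, each of its vertices $f$ is therefore close to a vertex $f'$ of the simplex for $a'$. Then $I(f) \subseteq I(f')$, and minimality gives equality. The family $\mathcal{I}$ of these $k$ sets is locally constant, and so it is the same for all $a \in U$.

Fix $I \in \mathcal{I}$, and choose $a:=\mathbf{1}_I$. This vector lies in $U$ because $I$ is blocking. We have $\mathbf{e}_k^TA_a=\mathbf{1}_I^T$, so $\mathbf{e}_k$ lies in $T_a^*$ and is extreme by~\eqref{eq:claim}. It defines a face of $T_a$ of dimension $k-1$. For every basis $B$, this face lies in the cone of the columns in $B \setminus I$. Hence every basis meets $I$ exactly once.

The sets in $\mathcal{I}$ are pairwise disjoint. Otherwise, there are $I,I' \in \mathcal{I}$ and indexes $i \in I \cap I'$ and $j \in I \setminus I'$. Take a basis containing $i$, and pivot $j$ into it. The new basis meets $I$ only once, so $i$ leaves. But then the new basis misses $I'$.

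Every basis thus consists of one element from each of the $k$ sets. Every index occurs in a basis, so the sets partition $[m]$. A pivot exchanges two elements of the same set, and every index outside a basis can be pivoted in. Hence all choices of one element from each set are bases, and $R$ is a grid.
\end{proof}

\begin{thm} \label{thm:char}
Fix a simple polytope $R$ of positive dimension with $m$ facets. Let $N_R(n)$ be the least number such that every polytope combinatorially equivalent to $R^n$ has a cube formulation of size at most $N_R(n)$. If $R$ is a grid, then $N_R(n) \leq 2mn$. Otherwise, $N_R(n)=2^{\Theta(n)}$, and the lower bound also holds for grid formulations.
\end{thm}

\begin{proof}
If $R$ is a grid, then so is $R^n$, and Proposition~\ref{prop:klaus} applies. Otherwise, apply Theorem~\ref{thm:powers}(ii) to the realization from Lemma~\ref{lem:realization}. By Lemma~\ref{lem:type}, its $n$th deformed powers are combinatorially equivalent to $R^n$. This proves the lower bound. For the upper bound, a polytope with $\nu^n$ vertices has a grid formulation with a single block of $\nu^n$ rows, and hence a cube formulation of size at most $2\nu^n$.
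\end{proof}

Theorem~\ref{thm:powers} does not assume that $R$ is simple, but Theorem~\ref{thm:char} does. We leave open which nonsimple polytopes $R$ have $N_R(n)$ bounded by a polynomial.

\begin{thebibliography}{99}

\bibitem{AvS} I.~Adler and B.~von Stengel. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930, 2026.

\bibitem{AZ} N.~Amenta and G.~M. Ziegler. Deformed products and maximal shadows of polytopes. In \emph{Advances in Discrete and Computational Geometry}, Contemp. Math. 223, pages 57--90. AMS, 1999.

\bibitem{ALPP} G.~Aubrun, L.~Lami, C.~Palazuelos, and M.~Pl\'avala. Entangleability of cones. \emph{Geom. Funct. Anal.}, 31:181--205, 2021.

\bibitem{BFGSSW} M.~Borzechowski, J.~Fearnley, S.~Gordon, R.~Savani, P.~Schnider, and S.~Weber. Two choices are enough for P-LCPs, USOs, and colorful tangents. arXiv:2402.07683, 2024.

\bibitem{CDGRY} F.~Castillo, J.~Doolittle, B.~Goeckner, M.~S. Ross, and L.~Ying. Minkowski summands of cubes. \emph{Bull. Lond. Math. Soc.}, 54, 2022. arXiv:2009.07252.

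\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 62(2), 2015.

\bibitem{FHZ} O.~Friedmann, T.~D. Hansen, and U.~Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In \emph{Proc. 43rd STOC}, pages 283--292, 2011.

\bibitem{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. System Sci.}, 22:407--420, 1981.

\bibitem{HW} D.~J. Harvey and D.~R. Wood. Parameters tied to treewidth. \emph{J. Graph Theory}, 84:364--385, 2017.

\bibitem{HS} C.~Hertrich and M.~Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026. To appear in \emph{Proc. SODA 2027}.

\bibitem{JS} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM}, 29:874--897, 1982.

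\bibitem{KW} V.~Kaibel and M.~Walter. Simple extensions of polytopes. \emph{Math. Program.}, 154:381--406, 2015.

\bibitem{Klaus} L.~Klaus. A strongly polynomial reduction for linear programs over grids. arXiv:1405.1827, 2014.

\bibitem{KM} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem{MRC} R.~K. Martin, R.~L. Rardin, and B.~A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.}, 38:127--138, 1990.

\bibitem{McM} P.~McMullen. Representations of polytopes and polyhedral sets. \emph{Geom. Dedicata}, 2:83--99, 1973.

\bibitem{Reed} B.~A. Reed. Tree width and tangles: a new connectivity measure and some applications. In \emph{Surveys in Combinatorics}, pages 87--162. Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
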